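# SQUARE MÖBIUS MEMORIES ARE CRITICAL UNDER ISOTROPIC VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Möbius memory keeps its $V\times K$ state inside a spectral ball, but the known bounds on its gradients and chunk solver need a margin from the boundary. We determine when this margin can be dropped for an initially empty memory whose value directions are uniform, mutually independent and independent of the other controls. If $V>K$, state Jacobians obey a power-law tail bound with the optimal exponent $(V-K)/2$, uniformly over lengths, keys, gates and write strengths. If $V=K$, uniform keys and writes of fixed strength, without decay or erasure, produce Jacobians of size $e^{\Theta(\sqrt n)}$ in $n$ tokens. For bounded controls, the same two cases give polynomial and at least stretched-exponential conditioning of the exact chunk system. In the worst case with a margin and bounded controls, we reduce the known $O(n^4)$ condition bound to $O(n^{5/2})$ and show that this order is attained when $V,K\ge2$.

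## 1 INTRODUCTION

A recurrent memory can have a bounded state and an unbounded derivative. The Möbius memory of Anonymous (2027) writes by automorphisms of a matrix ball and never expands the invariant distance of that ball. Reads, gradients and rounding errors are measured in ordinary norms, however, and the two geometries separate near the boundary. That work therefore assumes an interior margin to bound its propagators and chunk matrix, and gives an exponentially ill-conditioned sequence without one. Decay supplies a margin, which vanishes as the gates open to retain information longer. We ask whether the margin is needed when the stored values are random.

The answer depends on the shape of the head. Let the value directions be isotropic, and let all other controls be chosen independently of them. With more value coordinates than key coordinates, the margin can be removed. For $V\ge K+3$, the expected gradient norm of a fixed unit read with respect to any earlier state is at most $(V-2)/(V-K-2)$ at every length (Proposition 1). This is about two for a $128\times64$ head.

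An exact symmetry limits any improvement. After a uniformly random saturated state, every fixed sequence of writes without decay or erasure amplifies a random read's sensitivity by $\lambda$ exactly $\lambda^{-(V-K)/2}$ times as often as it attenuates it by $\lambda$ (Proposition 2). For $V=K$, the shape used in the matched experiments of Anonymous (2027), the two outcomes are equally likely. Random writes into an empty square head then produce stretched-exponential Jacobians (Proposition 4).

The same tools apply to the exact chunk solve. Its worst-case condition number under the original margin hypothesis has order $n^{5/2}$ for $V,K\ge2$ (Proposition 5). With isotropic values and bounded controls, one extra value coordinate gives polynomial conditioning with no margin (Proposition 6).

## 2 A MODEL OF RANDOM VALUES

We rescale states and values so that the curvature is one, which changes neither the Jacobians nor the chunk matrix. Vector norms are Euclidean and matrix norms spectral. Token $i$ has a value $u_i\in\mathbb R^V$, a key $k_i\in\mathbb R^K$ and a matrix $A_i$ with $\|A_i\|\le1$ that collects decay and erasure. For each token put

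$$c=\sqrt{1+\|u\|^2\|k\|^2},\quad \beta=\frac{\|k\|^2}{c(c+1)},\quad L=I-\beta uu^\top,\quad R=I-\frac{\|u\|^2kk^\top}{c(c+1)},\quad W=\frac{uk^\top}{c}.$$

Equations (1)–(4) of Anonymous (2027) then read

$$S_i=F_i(S_{i-1}A_i),\qquad F(X)=W+LX(I+W^\top X)^{-1}R. \tag{1}$$

These maps are smooth on the closed unit ball and preserve it. A write is *pure* if $A_i=I$, and a state is *saturated* if $S^\top S=I$. We put $d=V-K$.

**State Jacobians.** At fixed controls, $J_{s,t}=\partial S_t/\partial S_s$ acts as $\Delta\mapsto\Phi_{s,t}\Delta\Psi_{s,t}$, where $\Phi_{s,t}=\Phi_t\cdots\Phi_{s+1}$, $\Psi_{s,t}=\Psi_{s+1}\cdots\Psi_t$ and

$$\Phi_i=L_i(I+S_{i-1}A_iW_i^\top)^{-1},\qquad \Psi_i=(I+A_iW_i^\top S_{i-1})^{-1}A_iR_i. \tag{2}$$

Thus $\|J_{s,t}\|=\|\Phi_{s,t}\|\|\Psi_{s,t}\|$. The matched affine tangent has Jacobians of norm at most one, so all amplification comes from the nonlinear remainder.

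**Two input models.** Both start at $S_0=0$. Under *isotropic values*, the directions of the $u_i$ are independent and uniform. The lengths $\|u_i\|$, the keys and the $A_i$ are arbitrary, provided they are jointly independent of those directions. *Uniform pure writes of strength* $\theta>0$ are the special case with $A_i=I$, $\|u_i\|=\theta$ and independent uniform unit keys.

## 3 What a gradient passes through

**A feedback loop.** Following the scattering description in Anonymous (2027, Appendix C.1), a *wave* on $[s,t]$ is a sequence $(x_i,y_i)\in\mathbb R^V\times\mathbb R^K$ with

$$x_i=L_ix_{i-1}+W_iy_i,\qquad y_{i-1}=A_i(R_iy_i-W_i^\top x_{i-1}),\qquad s<i\le t. \tag{3}$$

The next lemma collects standard scattering algebra (Redheffer, 1960).

**Lemma 1.** *Each pair $(x_s,y_t)$ determines one wave, and*

$$\begin{pmatrix}x_t\\ y_s\end{pmatrix}=\begin{pmatrix}E&*\\ N&T\end{pmatrix}\begin{pmatrix}x_s\\ y_t\end{pmatrix}$$

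*for a contraction that depends only on tokens $s+1,\dots,t$. Moreover $\|N\|<1$, and for every $\|S_s\|\le1$,*

$$\Psi_{s,t}=(I-NS_s)^{-1}T,\qquad \Phi_{s,t}=E(I-S_sN)^{-1}. \tag{4}$$

*For pure writes the block matrix is orthogonal, and*

$$I-S_t^\top S_t=\Psi_{s,t}^\top(I-S_s^\top S_s)\Psi_{s,t},\qquad I-S_tS_t^\top=\Phi_{s,t}(I-S_sS_s^\top)\Phi_{s,t}^\top. \tag{5}$$

For a unit query $q$, the vector $y=\Psi_{s,t}q$ solves $y=Tq+NS_sy$, so $\|y\|^2\le1+\|S_s\|^2\|y\|^2$. The same argument for $\Phi_{s,t}^\top$ recovers the known margin bound

$$\|\Phi_{s,t}\|,\ \|\Psi_{s,t}\|\le(1-\|S_s\|^2)^{-1/2}. \tag{6}$$

**One direction replaces a rotation.** Isotropic values place a random rotation inside the loop. The signal passes through that same rotation repeatedly, yet its law can be computed exactly.

**Lemma 2** (Replacement). *Let $M\in\mathbb R^{V\times m}$, $N\in\mathbb R^{m\times V}$ and $b\in\mathbb R^m$, with $\|M\|\|N\|<1$. Let $O$ be Haar distributed on $O(V)$ and $x$ a uniform unit vector in $\mathbb R^V$. The unique solutions of*

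$$y=b+NOMy\qquad\text{and}\qquad y=b+\|My\|\,Nx$$

*have the same law.*

In (4), $N$ sees at most $K$ of the $V$ coordinates of $x$. The energy in the other $d$ coordinates leaves the loop and takes the place of the margin.

**Proposition 1** (Tall heads). *Assume isotropic values and $d\ge1$, and let $B\sim\mathrm{Beta}(d/2,K/2)$. For all $s\le t$ and fixed unit vectors $a,q$, both $\|\Phi_{s,t}^\top a\|^2$ and $\|\Psi_{s,t}q\|^2$ are stochastically dominated by $1/B$. For every $\lambda>0$,*

$$\Pr\big[\|J_{s,t}\|>\lambda\big]\le8\left(\frac{61V^2}{d^2\lambda}\right)^{d/2}. \tag{7}$$

*If $d\ge3$, then $\mathbb E\,\|\nabla_{S_s}(a^\top S_tq)\|\le(V-2)/(d-2)$.*

The operator bound (7) also covers loss gradients that depend on the data. For $V=2K$, all state Jacobians in a sequence of $n$ tokens are at most $1000$, except with probability $8n^22^{-K}$. Appendix A proves the results of this section.

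## 4 A symmetry of pure writes

**Attenuation forces amplification.** Let $V\ge K$ and let $F$ be any fixed composition of pure writes. Draw $S$ uniformly from the saturated states and, independently, a uniform unit query $q$. The sensitivity of the read to a scalar decay gate placed before the writes is

$$\Gamma=\frac{\partial}{\partial\rho}\|F(\rho S)q\|\Big|_{\rho=1}.$$

It is at most the norm of the Jacobian of $F$ at $S$. Differentiating (5) gives $\Gamma=\|\Psi q\|^2$, where $\Psi$ is the right factor of that Jacobian.

**Proposition 2** (Fluctuation identity). *For every such $F$ and every measurable $f\ge0$,*

$$\mathbb E f(1/\Gamma)=\mathbb E\big[\Gamma^{d/2}f(\Gamma)\big]. \tag{8}$$

*In particular $\mathbb E\,\Gamma^{d/2}=1$, and for $V=K$ the variables $\Gamma$ and $1/\Gamma$ have the same law.*

The proof compares two laws on waves that are exchanged by time reversal (Appendix B.1). No choice of pure writes made independently of the state escapes (8). The identity also governs an initially empty memory, because random writes saturate it.

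**Proposition 3** (Optimal exponent). *Assume uniform pure writes and $V\ge K$. For every $p>d/2$ there is $\gamma>1$ such that, for all $n$,*

$$\liminf_{s\to\infty}\mathbb E\|J_{s,s+n}\|^p\ge\gamma^n.$$

The exponent in (7) therefore cannot be increased. Under isotropic values, second moments are uniformly bounded when $d\ge5$ and can grow exponentially with the lag when $0\le d\le3$.

**Square heads.** At $d=0$ large Jacobians become typical.

**Proposition 4** (Critical growth). *Let $V=K$, and fix $\theta>0$ and $\delta\in(0,1)$. There are $c_1,c_2>0$ such that each statement below holds with probability at least $1-\delta$.*

*(a) For uniform pure writes of strength $\theta$ and any sufficiently large $n$,*

$$e^{c_1\sqrt n}\le\max_{s\le n}\|J_{s,n}\|\le e^{c_2\sqrt n}.$$

*(b) For the same keys and values with $A_i=(1-\epsilon)I$ and any sufficiently small $\epsilon>0$, some $s\le t\le c_2\log^2(1/\epsilon)$ satisfy*

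$$\|J_{s,t}\|\ge\epsilon^{-1/2}/\log^3(1/\epsilon).$$

The logarithmic distance from saturation follows the absolute value of a centered random walk. Each retreat of that walk from an earlier maximum amplifies perturbations (Appendix B.4). The lower bound in (a) uses only a fixed number of deterministic times $s$, so no vanishing tail bound can hold uniformly in $s$ and $t$. A head with $V<K$ contains a square one when its keys lie in a $V$-dimensional subspace. Under isotropic values, a tail bound uniform over lengths and the remaining controls thus exists exactly when $V>K$.

## 5 Conditioning of the exact chunk

Let $H$ be the unscaled $n\times n$ matrix factored by the chunk algorithm of Anonymous (2027, equations (7) and (23)). Throughout this section $\|u_i\|\le U_*$ and $\|k_i\|\le1$. Proposition 7 of that work proves $\|H\|,\|H^{-1}\|=O(n^2)$ under an interior margin.

**Proposition 5** (Sharp worst case). *If every state of the chunk has norm at most $\sigma<1$, then $\|H\|=O(n^{3/2})$ and $\|H^{-1}\|=O(n)$, with constants depending only on $U_*$ and $\sigma$. For all $V,K\ge2$, $U_*>0$ and $0<\sigma<1$, there are such chunks with $\operatorname{cond}_2(H)=\Omega(n^{5/2})$.*

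The entries of $H^{-1}$ describe the actual memory. Those of $H$ describe an auxiliary affine memory, whose norm can reach order $\sqrt n$. The example uses Thomas–Wigner rotations to cancel successive writes in the first while they accumulate in the second.

**Proposition 6** (No margin). *Assume isotropic values. If $d\ge1$, then $\operatorname{cond}_2(H)/n^8$ is bounded in probability. If $d\ge7$, then $\mathbb E\operatorname{cond}_2(H)=O(n^2)$. Both bounds depend only on $V,K,U_*$, wherever the chunk starts. If $d=0$, then for every $\delta>0$ there is $c_3>0$ such that, for all large $n$, the first $n$ uniform pure writes give $\operatorname{cond}_2(H)\ge e^{c_3\sqrt n}$ with probability at least $1-\delta$.*

Appendix C proves both propositions. We do not claim that the exponent eight is optimal.

## 6 Related work

Anonymous (2027) supplies the recurrence, its scattering network, the margin bounds and the rotation loop used in Proposition 5. RiccatiSSM obtains contraction for scalar Möbius states by constraining their coefficients (Farsang et al., 2026). Sobczyk et al. (2026) bound the condition number of the triangular matrices of delta-rule layers by $n^2$. Proposition 1 treats a matrix recurrence whose individual steps can expand.

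The closest physical analogue is a disordered wire of symmetry class D. Brouwer et al. (2000) show in a diffusion model that such wires are critical, with log conductance of order $-\sqrt n$ at length $n$. The square-root scale of Proposition 4 is that phenomenon, here transferred to derivatives at any fixed write strength. Ludwig et al. (2012) compute weak-disorder Lyapunov spectra and discuss unequal channel numbers. These works concern transmission and growth rates for identically distributed scatterers. Propositions 1 and 2 hold at finite length, with arbitrary keys, and the first permits arbitrary losses.

Lemma 2 combines the change of variables behind the Kac–Rice formula (Azaïs & Wschebor, 2009) with standard Haar conditioning. Exact solution laws for other invariant random linear systems are due to Girko and to Feinberg (2002). Identity (8) has the form of a fluctuation theorem (Crooks, 1999) and reflects the Weyl symmetry of spherical functions (Helgason, 1984), although our proof is elementary. Reducing invariant matrix products to scalar random walks follows Cohen & Newman (1984), and locating a tail exponent at a unit moment follows Kesten (1973).

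## 7 Discussion

**When does the shape matter?** For weak writes into a square head, a step of the walk in Appendix B.3 has variance $\theta^2/K^2+O(\theta^3)$. Its natural time scale is therefore $K^2/\theta^2$ tokens. The lower bounds concern long contexts with nearly open gates, and do not contradict the accurate short chunks reported by Anonymous (2027).

**What happens with trained controls?** Our random-input results concern one head at fixed controls and need independence. Writing one value repeatedly and then its negative gives exponential amplification in any shape. We report no experiments, and whether trained tall heads behave like the isotropic model remains to be measured.

**How large is the amplification under decay?** For bounded writes and decay $1-\epsilon$, the uniform radius of Anonymous (2027, Proposition 2) and (6) give $\|J_{s,t}\|=O(1/\epsilon)$. Proposition 4 reaches $\epsilon^{-1/2}$ up to logarithms for random square heads. We have not closed this gap.

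# A Feedback and replacement

## A.1 Proof of Lemma 1

Take any trajectory with $\|S_s\|\le1$ and put $p_i=x_i-S_iy_i$. Since $S_i=W_i+L_iS_{i-1}\Psi_i$, substitution shows that (3) is equivalent to

$$p_i=\Phi_ip_{i-1},\qquad y_{i-1}=\Psi_iy_i-(I+A_iW_i^\top S_{i-1})^{-1}A_iW_i^\top p_{i-1}. \tag{9}$$

This system has one solution for each $(p_s,y_t)$. Choosing $S_s=0$ gives existence and uniqueness for each $(x_s,y_t)$.

The matrix $\left(\begin{smallmatrix}L&W\\-W^\top&R\end{smallmatrix}\right)$ is a rotation in the plane of $(u,0)$ and $(0,k)$, or the identity if either vanishes. Hence

$$\|x_i\|^2+\|y_{i-1}\|^2\le\|x_{i-1}\|^2+\|y_i\|^2,$$

with equality for pure writes. Summing proves the contraction and orthogonality claims. With $S_s=0$ and $y_t=0$, (9) expresses $E$ as a product of invertible matrices $\Phi_i$. Thus $N^\top N\preceq I-E^\top E\prec I$.

For general $S_s$, waves with $p_s=0$ satisfy $y_s=\Psi_{s,t}y_t$ and $y_s=NS_sy_s+Ty_t$. Waves with $y_t=0$ satisfy $Ex_s=p_t=\Phi_{s,t}(I-S_sN)x_s$. This proves (4).

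Pure writes conserve $\|y_i\|^2-\|x_i\|^2$, and taking $p_s=0$ gives the first identity in (5). Transposing the state and exchanging keys with values exchanges $\Psi$ with $\Phi^\top$, which gives the second. □

## A.2 Proof of Lemma 2

Assume $M\ne0$, since otherwise both solutions equal $b$. The maps

$$P_O(y)=y-NOMy,\qquad Q_x(y)=y-\|My\|Nx$$

differ from the identity by strict contractions. They are bi-Lipschitz bijections, smooth with positive Jacobian determinant outside the null set $\ker M$.

Fix $y\notin\ker M$, put $v_1=My/\|My\|$ and couple $x=Ov_1$. Then $P_O(y)=Q_x(y)$. Extend $v_1$ to an orthonormal basis, so that

$$O=xv_1^\top+\sum_{i\ge2}(Ov_i)v_i^\top.$$

Multiplying the terms of the sum by independent uniform signs preserves both $x$ and the law of $O$. Each sign multiplies a rank-one term, so $\det(I-NOM)$ is affine in each sign separately. Averaging sets the signs to zero and gives

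$$\mathbb E[\det(I-NOM)\mid x]=\det(I-Nxv_1^\top M)=\det DQ_x(y).$$

For bounded continuous $f$ and compactly supported continuous $\varphi$, two changes of variables now yield

$$\begin{aligned}\int\varphi(b)\,\mathbb Ef(P_O^{-1}b)\,db&=\int f(y)\,\mathbb E[\varphi(P_Oy)\det DP_O]\,dy\\&=\int f(y)\,\mathbb E[\varphi(Q_xy)\det DQ_x(y)]\,dy=\int\varphi(b)\,\mathbb Ef(Q_x^{-1}b)\,db.\end{aligned}$$

Both expectations of $f$ are continuous in $b$, so they agree at every $b$. □

## A.3 Proof of Proposition 1

**Fixed directions.** Rotating the first $s$ values by $O$ replaces $S_s$ by $OS_s$. We may therefore take $S_s=OM$ with $\|M\|\le1$ and with $O$ Haar, independent of $M$ and the later tokens. Condition on $M$ and those tokens.

By (4) and Lemma 2, $\Psi_{s,t}q$ has the law of the solution of $y=Tq+\|My\|Nx$. Let $P$ be an orthogonal projection of rank $K$ with $N=NP$. Since $[N\ \ T]$ is a contraction,

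$$\|y\|^2\le1+\|y\|^2\|Px\|^2,\qquad\text{so}\qquad\|y\|^2\le\frac1{1-\|Px\|^2}.$$

The denominator has the law of $B$.

The vector $z=\Phi_{s,t}^\top a$ solves $z=E^\top a+N^\top M^\top O^\top z$. Lemma 2 with inner matrix $I$ replaces this by $z=E^\top a+\|z\|N^\top M^\top x$. Since $[E^\top\ N^\top]$ is a contraction, $\|z\|^2\le1+\|z\|^2\|M^\top x\|^2$. A rank-$K$ projection whose range contains that of $M$ gives the same domination.

The gradient of $a^\top S_tq$ is $(\Phi_{s,t}^\top a)(\Psi_{s,t}q)^\top$. By Cauchy–Schwarz its expected norm is at most $\mathbb E[1/B]=(V-2)/(d-2)$.

**Operator norms.** Let $Y$ be $\Psi_{s,t}$ or $\Phi_{s,t}^\top$. Let $v=g/\|g\|$ for an independent standard Gaussian $g$, with first coordinate along a top right singular vector of $Y$. The Gaussian tail bound and Markov's inequality give

$$\Pr[g_1^2\ge d]\ge\frac{e^{-d/2}}{\sqrt{2\pi d}}\ge\frac{e^{-d}}2,\qquad\Pr\Big[\sum_{i\ge2}g_i^2\le2V\Big]\ge\frac12.$$

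On these independent events, $\|Yv\|^2\ge\|Y\|^2d/(3V)$. Dasgupta & Gupta (2003, Lemma 2.2) give $\Pr[B\le\eta]\le(eV\eta/d)^{d/2}$, which is trivial for $\eta\ge d/V$. Hence

$$\frac{e^{-d}}4\Pr[\|Y\|^2>\lambda]\le\Pr\Big[B\le\frac{3V}{d\lambda}\Big]\le\Big(\frac{3eV^2}{d^2\lambda}\Big)^{d/2}.$$

A union bound over the two choices of $Y$, with $3e^3<61$, proves (7). □

# B Lower bounds for pure writes

## B.1 Proof of Proposition 2

**The transfer matrix.** Each $R_i$ is invertible, so for pure writes (3) defines a linear map from $(x_s,y_s)$ to $(x_t,y_t)$. Write it as $G=\left(\begin{smallmatrix}P&C'\\C&Q\end{smallmatrix}\right)$. It preserves the form $\Sigma=\operatorname{diag}(I_V,-I_K)$.

The blocks of $G\Sigma G^\top=\Sigma$ show that $P$ and $Q$ are invertible and that $Z=P^{-1}C'$ equals $(Q^{-1}C)^\top$. They also give $P(I-ZZ^\top)P^\top=I$ and $Q(I-Z^\top Z)Q^\top=I$. Thus $\|Z\|<1$ and $|\det P|=|\det Q|$.

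For unit vectors $x,y$, the two components of $G(x,y)$ have a common length $\ell>0$. Define unit vectors $x',y'$ by

$$\ell x'=P(x+Zy),\qquad\ell y'=Q(y+Z^\top x).$$

**Two laws on waves.** Let $\pi$ be the uniform law on pairs of unit vectors, and put $\omega=|\det Q|(1+x^\top Zy)$. For fixed $x$, the map $y\mapsto y'$ radially projects an ellipsoid that encloses the origin. It is a bijection of the sphere, and comparing cone volumes gives its Jacobian $\omega\ell^{-K}$. Likewise $x\mapsto x'$ has Jacobian $\omega\ell^{-V}$ at fixed $y$. Therefore

$$\mu=\omega\ell^{-K}\pi,\qquad\mu'=\omega\ell^{-V}\pi=\ell^{-d}\mu$$

are the unique laws of $(x,y)$ under which $(x,y')$ and $(x',y)$, respectively, have law $\pi$.

The wave starting at $(x,y)/\ell$ ends with $y_t=y'$, so $v=y/\ell$ solves $v=Ty'+\|v\|Nx$. Lemma 2, with $M$ an isometry, shows that $\Gamma$ has the law of $\ell^{-2}$ under $\mu$. Consequently

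$$\mathbb E[\Gamma^{d/2}f(\Gamma)]=\int f(\ell^{-2})\,d\mu'.$$

**Time reversal.** Replacing $G$ by $G^{-1}$ exchanges primed and unprimed vectors, turns $\ell$ into $1/\ell$, and exchanges the roles of $\mu$ and $\mu'$. Multiplying $G$ on either side by a block-diagonal orthogonal matrix does not change the law of $\ell$ under $\mu$.

Take the polar decomposition $G=UG_+$. From $\Sigma G_+^2\Sigma=G_+^{-2}$ we get $G_+^{-1}=\Sigma G_+\Sigma$. Hence $G_+$ and $U$ preserve $\Sigma$, so $U$ is block diagonal, and $G^{-1}=(\Sigma U^{-1})G(\Sigma U^{-1})$. It follows that $1/\ell$ under $\mu'$ has the law of $\ell$ under $\mu$. The last integral is therefore $\mathbb Ef(1/\Gamma)$. □

## B.2 Sensitivity and transmission in a square head

**Lemma 3.** *Let $V=K$ in Proposition 2 and put $h=\|T\|$. There is $C_K$, depending only on $K$, such that for all $\lambda>0$,*

$$\Pr\Big[\big|\tfrac12|\log\Gamma|+\log h\big|>\lambda\Big]\le C_Ke^{-\lambda/C_K}.$$

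*Proof.* Since $NN^\top+TT^\top=I$, there are orthonormal bases with $N=\operatorname{diag}(\tau_i)$ and $T=\operatorname{diag}(w_i)$, where $\tau_i^2+w_i^2=1$, $w_i>0$ and $w_1=h$. By Lemma 2, $\sqrt\Gamma$ has the law of the positive root of $r^2=\|Tq+rNx\|^2$, with $x,q$ independent and uniform. Put

$$a=\sum w_i^2x_i^2,\quad b=\sum w_i\tau_ix_iq_i,\quad g=\sum w_i^2q_i^2,\quad\zeta=b/\sqrt{ag}.$$

Then $ar^2-2br-g=0$, so

$$\log r=\tfrac12\log(g/a)+\operatorname{asinh}\zeta.$$

We have $x_1^2\le a/h^2\le1$ and $q_1^2\le g/h^2\le1$, so the first term has size at most $-\log|x_1q_1|$. Also $\operatorname{asinh}|\zeta|+\log h$ is within $\log2$ of $\frac12\log(h^2+h^2\zeta^2)$.

Let $\hat x$ be the coordinate of $x$ along $(w_i\tau_iq_i)_i$, or any fixed coordinate if that vector vanishes. Then $h\tau_1|q_1\hat x|\le|b|\le h$, which gives

$$(q_1\hat x)^2\le h^2+h^2\zeta^2\le2/(x_1q_1)^2.$$

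Each of $x_1,q_1,\hat x$ is a coordinate of a uniform unit vector, and has size below $\eta$ with probability $O_K(\eta)$. The claim follows. □

## B.3 Proof of Proposition 3

**An exact random walk.** Drive a second trajectory with the same writes, from an independent uniform saturated state $S_0'$, and mark its quantities by primes. By (5) and rotation invariance, every $S_t'$ is uniform saturated and independent of later writes.

The factor $\Psi_i'$ depends only on $k_i$ and $S_{i-1}'^\top u_i$. Given the past, the latter has the law of the first $K$ coordinates of $u_i$. The $\Psi_i'$ are therefore independent, with a common law invariant under orthogonal conjugation.

For any independent unit vector $q$, it follows that

$$X_t=\log\|\Psi_{0,t}'^\top q\|$$

is a random walk whose steps have the law of $\frac12\log\Gamma_1$, where $\Gamma_1$ is the sensitivity of one random write. So is $\log\|\Psi_{s,n}'q\|$ as $s$ decreases from $n$. Here we use that, for uniform $q$, the law of $\|Yq\|$ depends only on the singular values of $Y$.

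The steps are bounded. They are not constant, because $1/\det\Psi_1'=c+u_1^\top S_0'k_1$ is positive and not constant. By (8) and strict Jensen, their mean is negative for $d>0$ and zero for $d=0$, and $\gamma:=\mathbb E\Gamma_1^p>1$ for $p>d/2$. Hence

$$\mathbb E\|J_{0,n}'\|^p\ge\mathbb E\|\Psi_{0,n}'q\|^{2p}=\gamma^n. \tag{10}$$

**Saturation from empty memory.** Let $T_{s,t}$ be the block $T$ for $[s,t]$, and put $h_t=\|T_{0,t}\|$. By (4) and (5), $h_t^2=\|I-S_t^\top S_t\|$ and $h_t\le2\|\Psi_{0,t}'\|$.

If $d>0$, the negative drift for each basis vector $q$ gives $h_t\to0$ almost surely. If $d=0$, take $q$ uniform. Lemma 3 then shows that

$$|X_t|+\log h_t\quad\text{is bounded in probability, uniformly in }t, \tag{11}$$

so $h_t\to0$ in probability by the central limit theorem.

In both cases every limit law of $S_t$ is rotation invariant and supported on saturated states. Thus $S_t$ converges in law to $S_0'$. The expected $p$-th power of an $n$-step Jacobian norm is continuous in the initial state on the closed ball, so (10) proves the proposition. □

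## B.4 Proof of Proposition 4

**Lower bound.** A square state has $\|I-SS^\top\|=\|I-S^\top S\|$, so (5) gives

$$\|\Phi_{s,n}\|,\ \|\Psi_{s,n}\|\ge h_n/h_s. \tag{12}$$

Let $v^2>0$ be the step variance and $\mathcal W$ a standard Brownian motion. For fixed $m$, (11) and the central limit theorem give joint convergence in law of $-\log h_{\lfloor jn/m\rfloor}/(v\sqrt n)$ to $|\mathcal W_{j/m}|$, for $1\le j\le m$.

Almost surely $\max_{[0,1]}|\mathcal W|>|\mathcal W_1|$. Choose $m$ large and $c_1$ small so that $\max_j|\mathcal W_{j/m}|-|\mathcal W_1|>c_1/v$ with probability above $1-\delta/2$. For large $n$, with probability at least $1-\delta/2$, both norms in (12) then exceed $e^{c_1\sqrt n}$ at one of these $m$ times.

**Upper bound.** Fix $s$ and put $h=\|T_{s,n}\|$. In the two replaced equations of Appendix A.3, the contractions $N$ and $N^\top M^\top$ have least singular value at most $\sqrt{1-h^2}$. Each therefore maps $x$ to a vector of norm at most $1-h^2x_1^2/2$, for a suitable coordinate $x_1$. Both solutions have norm at most $2/(h^2x_1^2)$.

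Apply this bound and Lemma 3 with a union bound over $s$ and basis vectors. With probability tending to one, all $s\le n$ satisfy

$$\log\|J_{s,n}\|\le-4\log\|T_{s,n}\|+O(\log n)\le4\big|\log\|\Psi_{s,n}'q\|\big|+O(\log n).$$

Kolmogorov's inequality for the centered backward walk completes (a).

**Decay.** Mark the decaying trajectory by tildes. Put $\lambda=\epsilon^{-1/2}/\log^3(1/\epsilon)$ and $n=\lceil c_1^{-2}\log^2(1/\epsilon)\rceil$. By (a), with probability at least $1-\delta$ there is a first $t\le n$ at which the pure trajectory has

$$\Lambda:=\max_{i\le j\le t}\|J_{i,j}\|\ge2\lambda.$$

The writes have uniformly bounded first and second derivatives on the closed ball. Minimality of $t$ gives $\Lambda=O(\lambda)$, so $n^2\Lambda^2\epsilon\to0$.

The differences $D_j=\widetilde S_j-S_j$ satisfy $D_j=J_{j-1,j}D_{j-1}+O(\epsilon+\|D_{j-1}\|^2)$. For $j\le t$ this gives

$$\|D_j\|\le Cn\Lambda\big(\epsilon+\max_{i<j}\|D_i\|^2\big),$$

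and induction yields $\|D_j\|\le2Cn\Lambda\epsilon$ for small $\epsilon$. The one-step Jacobians of the two trajectories thus differ by $O(n\Lambda\epsilon)$. Telescoping,

$$\widetilde J_{i,j}-J_{i,j}=\sum_{i<l\le j}J_{l,j}(\widetilde J_{l-1,l}-J_{l-1,l})\widetilde J_{i,l-1}.$$

With $\widetilde\Lambda=\max_{i\le j\le t}\|\widetilde J_{i,j}\|$, we obtain $\Lambda\le(1+O(n^2\Lambda^2\epsilon))\widetilde\Lambda$. Hence $\widetilde\Lambda\ge\lambda$ for small $\epsilon$, which proves (b) after enlarging $c_2$. □

# C The chunk matrix

## C.1 Entries of $H$ and its inverse

Index the chunk by $1,\dots,n$, with entrance state $S_0$. We use the following description from Anonymous (2027, Appendix C.1). Given $z\in\mathbb R^n$, set $y_n=0$, $x_0=S_0y_0$ and

$$y_{i-1}=A_i(R_iy_i-z_ik_i/c_i),\qquad x_i=x_{i-1}+W_iy_i-\beta_iz_iu_i. \tag{13}$$

Then $(Hz)_i=z_i-u_i^\top x_{i-1}$.

**Column $j$ of $H$.** Here $y_l=0$ for $l\ge j$, $\|y_l\|\le1$ for all $l$, and

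$$H_{ij}=\delta_{ij}-u_i^\top\Big(S_0y_0+\sum_{l<i}W_ly_l-1\{j<i\}\beta_ju_j\Big). \tag{14}$$

For $l<j$ we have $\|W_ly_l\|^2=\|y_l\|^2-\|R_ly_l\|^2\le\|y_l\|^2-\|y_{l-1}\|^2$. Therefore

$$\sum_l\|W_ly_l\|^2\le1. \tag{15}$$

**Column $j$ of $H^{-1}$.** Here $(H^{-1})_{ij}=z_i=\delta_{ij}+u_i^\top x_{i-1}$, so (13) is the wave equation (3) at every $i\ne j$. Put $\nu=\|k_j\|^2u_j/(c_j+1)$. Since $R_jk_j=k_j/c_j$, equation (3) also holds at $j$ after replacing $(x_j,y_j)$ by $(x_j-\nu,\,y_j-k_j)$.

By (9), $x_l=S_ly_l$ for $l<j$, and $x_j-\nu=S_j(y_j-k_j)$. For $l\ge j$ we have $y_l=N_lx_l$, where $N_l$ is the block $N$ for $[l,n]$. Solving these relations and propagating by (9) gives

$$x_l=\begin{cases}S_l\Psi_{l,j}(I-N_jS_j)^{-1}(N_j\nu-k_j),&l<j,\\(I-S_lN_l)^{-1}\Phi_{j,l}(\nu-S_jk_j),&l\ge j.\end{cases} \tag{16}$$

Since $(I-SN)^{-1}=I+S(I-NS)^{-1}N$, every entry satisfies

$$|(H^{-1})_{ij}|\le1+(U_*+U_*^2)\,\Xi\,\Pi, \tag{17}$$

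where $\Xi=1+\|(I-N_lS_l)^{-1}\|$ at $l=\max(i-1,j)$, and $\Pi$ is the norm of one propagator, $\Psi_{i-1,j}$ or $\Phi_{j,i-1}$.

## C.2 Upper bounds in Propositions 5 and 6

**With a margin.** By (14), (15) and Cauchy–Schwarz, the entries of $H$ are $O(\sqrt n)$. In (17), $\Xi\le1+(1-\sigma)^{-1}$, and $\Pi\le(1-\sigma^2)^{-1/2}$ by (6). The entries of $H^{-1}$ are therefore $O(1)$. The spectral norm is at most $n$ times the largest absolute entry, which gives both bounds.

**With isotropic values.** Condition on keys, gates and value lengths. The $y_l$ in (14) are then fixed, and the vectors $W_ly_l$ are independent and centered. By (15), $\mathbb EH_{ij}^2=O(1)$, so $\mathbb E\|H\|^2=O(n^2)$.

For a unit vector $b$, Lemma 2 shows as in Appendix A.3 that $\|(I-N_lS_l)^{-1}b\|$ is stochastically dominated by $(1-\|Px\|)^{-1}\le2/B$. Summing over basis vectors, $\Xi$ has uniformly bounded moments of every order below $d/2$. By Proposition 1, $\Pi$ has them below $d$. Hölder's inequality with exponents $3/2$ and $3$ gives

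$$\mathbb E|(H^{-1})_{ij}|^p=O(1)\qquad\text{for }0<p<d/3.$$

For $p\le2$ we have $\|H^{-1}\|^p\le\sum_{i,j}|(H^{-1})_{ij}|^p$. Taking $p=2/7$ shows that $\|H^{-1}\|/n^7$ is bounded in probability for all $d\ge1$. For $d\ge7$, taking $p=2$ and applying Cauchy–Schwarz gives $\mathbb E\operatorname{cond}_2(H)=O(n^2)$. □

## C.3 A chunk attaining $n^{5/2}$

Let $e_i$ and $f_i$ be the value and key axes, and put $\eta=\min(U_*,\sigma/4)$. All writes are pure and $S_0=0$.

**A flip made of small writes.** Proposition 4 of Anonymous (2027) completes two independent values $u,v$ at one unit key by a third value, so that the three writes act as $S\mapsto\mathcal RS$ for a nonidentity rotation $\mathcal R$. By its explicit formulas (17)–(18), $\mathcal R$ fixes the complement of $\operatorname{span}(u,v)$ and is continuous in $(u,v)$. As $u,v\to0$, it tends to $I$ and the third value tends to zero.

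Take $u=\zeta e_1$, $v=\zeta e_2$ and key $f_2$. By continuity, some small $\zeta$ gives values of norm at most $\eta$ and an angle $\pm\pi/m_0$ with $m_0$ an integer. Call $m_0$ repetitions of this loop a *flip*. A flip negates the first two rows of the state.

**The sequence.** Let $m\ge\eta^{-2}$ be even.

1. Repeat $m$ times the write $(u,k)=(m^{-1/2}e_1,f_1)$ followed by a flip.
2. Write $(\eta e_1,f_1)$, and call this time $r$.
3. Append $m$ tokens $(\eta e_1,0)$ and $m$ tokens $(0,f_1)$, which leave the state unchanged.

Zero values and keys are explicitly allowed in the original conditioning bound. The length is $(3m_0+3)m+1$, and tokens $(0,0)$ fill any intermediate length.

After successive rounds of step 1, the state alternates between $-(m+1)^{-1/2}e_1f_1^\top$ and zero. Hence $S_r=\eta(1+\eta^2)^{-1/2}e_1f_1^\top$.

One write changes $\operatorname{atanh}\|S\|$ by at most $\operatorname{asinh}(\|u\|\|k\|)\le\eta$, by the triangle inequality for the invariant distance (Anonymous, 2027, Appendix B.3). Completed loops preserve the norm. Every state therefore has norm at most $4\eta\le\sigma$.

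**Two large blocks.** Define $\overline S_0=0$ and $\overline S_l=\overline S_{l-1}R_l+W_l$. Writes at key $f_2$ leave $\overline Sf_1$ unchanged, and a write $(u,f_1)$ sends it to $(\overline Sf_1+u)/c$. Since $(1+1/m)^{m/2}\le\sqrt e$,

$$e_1^\top\overline S_rf_1\ge\sqrt{\frac m{e(1+\eta^2)}}\ge\frac{\sqrt m}2.$$

Let $i$ index a token $(\eta e_1,0)$ and $j$ a token $(0,f_1)$. After time $r$ we have $L=I$, $R=I$, $W=0$ and $N_l=0$. Equations (14) and (16) give

$$H_{ij}=\eta\,e_1^\top\overline S_rf_1,\qquad(H^{-1})_{ij}=-\eta\,e_1^\top S_rf_1.$$

Each is a constant $m\times m$ block. Thus $\|H\|\ge\eta m^{3/2}/2$ and $\|H^{-1}\|\ge\eta^2m/2$, which completes Proposition 5. □

## C.4 Square heads

For a unit vector $q$, take the wave with $x_0=0$ and $y_n=q$. By (9), $y_s=\Psi_{s,n}q$. This wave satisfies the recursions (13) with $z_i=u_i^\top x_{i-1}$, but has a nonzero terminal value.

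Let $(x^0,y^0)$ solve the same recursions with $z=0$, $x_0^0=0$ and $y_n^0=q$. The argument for (15) gives $\|x_i^0\|\le\sqrt n$. The difference of the two solutions satisfies (13) with its boundary conditions, so $(Hz)_i=u_i^\top x_{i-1}^0$. Therefore $\|z\|\le\theta n\|H^{-1}\|$, and the first recursion in (13) gives

$$\|\Psi_{s,n}q\|\le1+\sum_i|z_i|\le1+\theta n^{3/2}\|H^{-1}\|.$$

By Appendix B.4, $\max_s\|\Psi_{s,n}\|\ge e^{c_1\sqrt n}$ with probability at least $1-\delta$ for large $n$. Finally $\|H\|\ge H_{11}=1$, because $S_0=0$. Taking $c_3=c_1/2$ completes Proposition 6. □
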